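\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{The Spectrum of Regularized GAN Training Dynamics\\ by Two Row Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Near an equilibrium, the training of a generative adversarial network (GAN) is slow if its Jacobian has nearly imaginary eigenvalues or eigenvalues of very different sizes. Nie and Patel proposed the regularizer JARE to treat both problems. Their main theorem says that, as the regularization weight $\gamma$ grows, the eigenvalues behave like those of $-\gamma P^TP$, where $P$ is the mixed Hessian of the objective. We prove this theorem from its original assumptions by differentiating along one line and performing two block row operations. The calculation gives the exact characteristic polynomial for every $\gamma$, so it also replaces their separate arguments for unregularized training and for JARE on a Gaussian example. Finally, it supplies multiplicities and an error bound, and it identifies the one case in which the published statement misses a zero eigenvalue.
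\end{abstract}

\section{\MakeUppercase{Introduction}}

A GAN \citep{goodfellow} is trained by letting a generator and a discriminator take gradient steps in opposite directions on one objective. Close to an equilibrium, the speed of this process is governed by the eigenvalues of a Jacobian. \citet{nie}, cited below as NP, isolated two obstacles to fast convergence. The \textit{Phase Factor} is a large ratio of imaginary to real part in some eigenvalue. The \textit{Conditioning Factor} is a large ratio between the moduli of two eigenvalues. They designed JARE to remove both.

Their analysis ends in their Theorem 5, which we take as the main theorem: for general GANs, the Jacobian $A_\gamma$ of JARE satisfies $\lambda(A_\gamma)=-\gamma\lambda(P^TP)$ in the limit $\gamma\to\infty$. In particular, the discriminator's Hessian $Q$ drops out. Their Theorem 4 is the counterpart without regularization, and their Theorems 1--3 concern a Gaussian example. Each has its own eigenvalue calculation.

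In this work, we obtain the main theorem from the identity
\begin{equation}\label{identity}
\det(\lambda I-A_\gamma)=\lambda^{m-n}\det\big[(\lambda I+\gamma S)^2+S-\lambda Q\big],\qquad S\triangleq P^TP,
\end{equation}
where $m$ and $n$ count the generator and discriminator parameters. Two row operations prove it, whatever the shape and rank of $P$, and whether or not $Q$ commutes with $S$. When $\lambda$ is of order $\gamma$, the square is the only term of order $\gamma^2$, and this gives Theorem 5 of NP. Setting $\gamma=0$ gives their Theorem 4.

The whole proof of the main theorem is in Appendices \ref{pf_lemma} and \ref{pf_main}. Beyond the chain rule and basic properties of determinants, it uses only the fact that the roots of a monic polynomial of fixed degree, counted with multiplicity, depend continuously on its coefficients. It does not rely on the Gaussian example, which we treat first so that all five theorems of NP are covered.

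\section{\MakeUppercase{Related Work}}

\paragraph{Local convergence of GANs.}
The block form of the Jacobian at equilibrium is due to \citet{nagarajan} and \citet{mescheder18}, as is the observation that a vanishing discriminator makes the generator's Hessian vanish. Our Lemma \ref{lem} is this known result, in the form of NP's Lemma 3, with a shorter derivation. The closest work to ours is NP itself, and we know of no later proof of its main theorem. Both of our row operations have precedents there. The first appears in the special case $P=-\frac12I$ in the proof of their Theorem 3, and the second appears for $\gamma=0$ in the proof of their Theorem 4. What we add is that the two steps work together for all $P$, $Q$ and $\gamma$, and produce the square in \eqref{identity}.

\paragraph{General differentiable games.}
In a zero-sum game, JARE has the same update as symplectic gradient adjustment \citep{balduzzi} with a fixed positive weight. \citet{schaefer} compare this update with several related ones, and \citet{vater} prove convergence estimates for it by monotonicity arguments. Our subject is instead the location of the eigenvalues.

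\paragraph{Block eigenvalue problems.}
\citet{zhang} use block determinants to compute characteristic polynomials of gradient methods in bilinear games, where $Q=0$. Passing from a quadratic matrix polynomial to a scalar quadratic through Rayleigh quotients is classical \citep{tisseur}. NP use this step for their Theorem 4, and we reuse it in Corollary \ref{cor_quad}.

\section{\MakeUppercase{Background}}

\subsection{\MakeUppercase{The GAN game}}

With parameters $w=(\phi,\theta)\in\mathbb R^m\times\mathbb R^n$, the generator $G_\phi$ minimizes, and the discriminator $D_\theta$ maximizes,
\[
f(\phi,\theta)=\mathbb E_{x\sim P_r}[g_1(D_\theta(x))]+\mathbb E_{z\sim P_0}[g_2(D_\theta(G_\phi(z)))].
\]
Here $P_r$ is the data distribution, $P_0$ is the latent distribution, and $g_1,g_2$ are concave. We use the smoothness that is implicit in NP. The functions $g_1$, $g_2$, $(\theta,x)\mapsto D_\theta(x)$, $\phi\mapsto G_\phi(z)$ and $f$ are $C^2$, and near the equilibrium $f$ may be differentiated twice under the expectations.

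Simultaneous gradient descent (SimGD) moves along $\tilde\nabla f\triangleq(-\nabla_\phi f,\nabla_\theta f)$. We write $A$ for the Jacobian of this field at a point $w^*$ where the field vanishes.

\subsection{\MakeUppercase{Jacobian regularization}}

The regularized methods move along $\Gamma\tilde\nabla f$, where
\begin{equation}\label{Gamma}
\Gamma=\begin{bmatrix}I+\gamma_3\nabla^2_{\phi\phi}f&-\gamma_1\nabla^2_{\phi\theta}f\\ \gamma_2\nabla^2_{\theta\phi}f&I-\gamma_3\nabla^2_{\theta\theta}f\end{bmatrix}.
\end{equation}
JARE penalizes each player by $\gamma/2$ times the squared norm of the other player's gradient, which gives $(\gamma_1,\gamma_2,\gamma_3)=(\gamma,\gamma,0)$. Penalizing only the generator \citep{nagarajan} gives $(\gamma,0,0)$, and penalizing only the discriminator gives $(0,\gamma,0)$. Consensus optimization, or ConOpt \citep{mescheder17}, is $(\gamma,\gamma,\gamma)$.

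Since $\Gamma$ is continuous and $\tilde\nabla f(w^*)=0$, the regularized Jacobian at $w^*$ is $\Gamma(w^*)A$. For JARE we call it $A_\gamma$, so that $A_0=A$.

\section{\MakeUppercase{A simple GAN example}}\label{sec_simple}

The example of NP has $P_r=\mathcal N(v,\sigma^2I)$ and $P_0=\mathcal N(0,\sigma^2I)$ on $\mathbb R^n$, with $G_\phi(z)=\phi+z$, $D_\theta(x)=\theta^Tx$ and $g_1(u)=g_2(-u)=-\log(1+e^{-u})$. Its equilibrium is $w^*=(v,0)$. Put $\beta^2\triangleq\sigma^2+\|v\|^2$ and $h\triangleq\gamma/2$.

\begin{theorem}\label{thm_simple}
In this example, the eigenvalues of the Jacobian at $w^*$ are the pairs $\frac14\big(-T\pm\sqrt{T^2-4\Delta}\big)$ given by the following table, where $t=\sigma^2$ is taken $n-1$ times and $t=\beta^2$ once.
\begin{center}\upshape
\begin{tabular}{l|cc}
\hline
Method & $T$ & $\Delta$\\ \hline
SimGD & $t$ & $1$\\
Only one player penalized & $t+h$ & $1$\\
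ConOpt & $t+h(2+t^2)$ & $1+ht+h^2$\\
JARE & $t+2h$ & $1+h^2$\\ \hline
\end{tabular}
\end{center}
\end{theorem}
\emph{Proof:} See Appendix \ref{pf_simple}. \hfill$\square$

\medskip
The first and last rows are Theorems 1 and 3 of NP. They state these on a small ball about $w^*$, after replacing the Hessian by its value at the center. The formulas are exact at $w^*$, and by continuity their error on the ball tends to zero with its radius.

Now suppose $n\ge2$ and $0<\sigma^2<2<\beta^2$, so that both factors are present. Let $\zeta$ be $|\mathrm{Im}\,\lambda/\mathrm{Re}\,\lambda|$ for the pair with $t=\sigma^2$. Let $\tau\ge1$ be the ratio of the moduli in the pair with $t=\beta^2$.

\begin{corollary}\label{cor_simple}
Under ConOpt and under either one-player penalty, $\tau$ is strictly increasing in $\gamma\ge0$. Under JARE, $\zeta$ decreases to $0$ and stays there, while $\tau$ decreases for $\gamma\ge2$ and tends to $1$.
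\end{corollary}
\emph{Proof:} See Appendix \ref{pf_cor_simple}. \hfill$\square$

\medskip
For SimGD, $\tau$ is the ratio of the largest to the smallest modulus in the whole spectrum, because the other eigenvalues have the intermediate modulus $\frac12$. The three earlier regularizers therefore increase this ratio for every $\gamma>0$, while JARE removes both factors. These conclusions are Theorem 2 and Corollary 3 of NP.

\section{\MakeUppercase{General GANs}}\label{sec_general}

We keep the two assumptions of NP on the point $w^*=(\phi^*,\theta^*)$ and on the loss.

\begin{assumption}\label{as1}
For $z\sim P_0$, the sample $G_{\phi^*}(z)$ has law $P_r$. Moreover, $D_{\theta^*}$ vanishes on a neighborhood of the support of $P_r$.
\end{assumption}

\begin{assumption}\label{as2}
$g_1'(0)=-g_2'(0)\neq0$ and $g_1''(0)+g_2''(0)<0$.
\end{assumption}

With all derivatives taken at $w^*$, define
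\begin{align*}
P&\triangleq g_2'(0)\,\mathbb E_{z\sim P_0}\big[\nabla_\phi G_\phi(z)\,\nabla^2_{x\theta}D_\theta(x)|_{x=G_\phi(z)}\big]\in\mathbb R^{m\times n},\\
Q&\triangleq (g_1''(0)+g_2''(0))\,\mathbb E_{x\sim P_r}\big[\nabla_\theta D_\theta(x)\nabla_\theta D_\theta(x)^T\big]\in\mathbb R^{n\times n}.
\end{align*}

\begin{lemma}\label{lem}
Under Assumptions \ref{as1} and \ref{as2}, $\nabla f(w^*)=0$ and $\nabla^2f(w^*)=\begin{bmatrix}0&P\\P^T&Q\end{bmatrix}$.
\end{lemma}
\emph{Proof:} See Appendix \ref{pf_lemma}. \hfill$\square$

\medskip
Let $r$ be the rank of $P$, and let $s_1,\dots,s_r$ be the positive eigenvalues of $S=P^TP$, listed with multiplicity. We can now state the main theorem.

\begin{theorem}\label{thm_main}
Under Assumptions \ref{as1} and \ref{as2}, for all $\gamma\ge0$ and all complex $\lambda\ne0$,
\[
\det(\lambda I-A_\gamma)=\lambda^{m-n}\det H(\lambda),\qquad H(\lambda)\triangleq(\lambda I+\gamma S)^2+S-\lambda Q.
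\]
As $\gamma\to\infty$, the eigenvalues of $A_\gamma/\gamma$, counted with multiplicity, converge to
\[
-s_1,\,-s_1,\ \dots,\ -s_r,\,-s_r\quad\text{and}\quad m+n-2r\ \text{zeros}.
\]
\end{theorem}
\emph{Proof:} See Appendix \ref{pf_main}. \hfill$\square$

\medskip
Unless $r=n<m$, the set of limits is exactly the spectrum of $-P^TP$. This is Theorem 5 of NP, with both inclusions and with multiplicities.

If $r=n<m$, there is an additional eigenvalue $0$, and the published statement has to be amended to include it. This case does occur. In Section \ref{sec_simple}, take $n=1$ and change the generator to $G_\phi(z)=\phi_1+\phi_2+z$. Both assumptions hold whenever $\phi_1^*+\phi_2^*=v$ and $\theta^*=0$. Here $P=-\frac12(1,1)^T$ and $P^TP=\frac12$, yet $A_\gamma(1,-1,0)^T=0$ for every $\gamma$. The same example shows that Theorem 4 of NP needs this amendment too. That theorem is the case $\gamma=0$ of the next statement.

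\begin{corollary}\label{cor_quad}
Let $\lambda$ be an eigenvalue of $A_\gamma$, assumed nonzero if $r=n<m$. Then $\lambda=\frac12\big(a_1\pm\sqrt{a_1^2-4a_2}\big)$, where $a_1$ is a convex combination of the eigenvalues of $Q-2\gamma S$, and $a_2$ is a convex combination of those of $S+\gamma^2S^2$.
\end{corollary}
\emph{Proof:} See Appendix \ref{pf_quad}. \hfill$\square$

\medskip
For square invertible $P$, Theorem \ref{thm_main} gives the conclusion that NP draw. The imaginary-to-real ratios tend to $0$, and the ratio of the extreme moduli tends to the condition number of $P^TP$, whatever $Q$ is. For other $P$, the limit alone does not control the phase of eigenvalues of size $o(\gamma)$. The exact identity does, and it also bounds the error at finite $\gamma$. Matrix norms below are operator norms.

\begin{corollary}\label{cor_rate}
(i) Every $\lambda$ as in Corollary \ref{cor_quad} satisfies $|\lambda+\gamma s|\le\|Q\|+\|P\|\sqrt{1+\gamma\|Q\|}$ for some eigenvalue $s$ of $S$.
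(ii) For $P$ of any shape and rank, all nonreal eigenvalues of $A_\gamma$ satisfy $|\mathrm{Im}\,\lambda/\mathrm{Re}\,\lambda|=O(\gamma^{-1/2})$ as $\gamma\to\infty$.
\end{corollary}
\emph{Proof:} See Appendix \ref{pf_rate}. \hfill$\square$

\medskip
The leading term in (i) is sharp. In Section \ref{sec_simple} we have $\|P\|=\frac12$ and $\|Q\|=\frac12\beta^2$, and JARE has the eigenvalues $-\frac\gamma4\pm\frac14\sqrt{2\gamma\beta^2}+O(1)$. In particular, the difference $\lambda(A_\gamma)+\gamma\lambda(P^TP)$ can diverge, so the limit in NP's theorem has to be read after division by $\gamma$, as we have done.

\section{\MakeUppercase{Discussion and Conclusions}}

NP reach their main theorem in four steps. They compute three Hessian blocks separately, replace $A_\gamma$ by its leading part in $\gamma$, factor the characteristic polynomial of that part, and identify the spectra of $PP^T$ and $P^TP$. The second step rests on continuity of roots, which we also use. The fourth holds only for nonzero eigenvalues, which is how the zero above was lost. Its correct form is Sylvester's determinant identity, a separate result usually proved by a block elimination of its own.

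Here one second derivative along a line gives all the Hessian blocks, and one elimination gives the characteristic polynomial in terms of $S$ and $Q$ alone. No comparison of $PP^T$ with $P^TP$ is needed. If the Hessian and Sylvester's identity are taken for granted, the remaining lines of NP's proof are about as short as Appendix \ref{pf_main}. The saving is in the complete argument, and in what it makes unnecessary. Theorem 4 of NP needs no elimination of its own, and their Theorems 1 and 3 are \eqref{identity} with $S=\frac14I$ and $Q=-\frac12(\sigma^2I+vv^T)$.

Like the original, our result is local and concerns eigenvalues. It does not bound the transient growth of the iterates, which can occur because $A_\gamma$ need not be normal.

\begin{thebibliography}{10}

\bibitem[Balduzzi et al.(2018)]{balduzzi}
D.~Balduzzi, S.~Racani\`ere, J.~Martens, J.~Foerster, K.~Tuyls, and T.~Graepel. The mechanics of $n$-player differentiable games. In \emph{ICML}, 2018. arXiv:1802.05642.

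\bibitem[Goodfellow et al.(2014)]{goodfellow}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. In \emph{NIPS}, 2014.

\bibitem[Mescheder et al.(2017)]{mescheder17}
L.~Mescheder, S.~Nowozin, and A.~Geiger. The numerics of GANs. In \emph{NIPS}, 2017.

\bibitem[Mescheder et al.(2018)]{mescheder18}
L.~Mescheder, A.~Geiger, and S.~Nowozin. Which training methods for GANs do actually converge? In \emph{ICML}, 2018. arXiv:1801.04406.

\bibitem[Nagarajan and Kolter(2017)]{nagarajan}
V.~Nagarajan and J.~Z. Kolter. Gradient descent GAN optimization is locally stable. In \emph{NIPS}, 2017. arXiv:1706.04156.

\bibitem[Nie and Patel(2019)]{nie}
W.~Nie and A.~B. Patel. Towards a better understanding and regularization of GAN training dynamics. In \emph{UAI}, 2019. PMLR 115:281--291. arXiv:1806.09235.

\bibitem[Sch\"afer and Anandkumar(2019)]{schaefer}
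F.~Sch\"afer and A.~Anandkumar. Competitive gradient descent. In \emph{NeurIPS}, 2019. arXiv:1905.12103.

\bibitem[Tisseur and Meerbergen(2001)]{tisseur}
F.~Tisseur and K.~Meerbergen. The quadratic eigenvalue problem. \emph{SIAM Review}, 43(2):235--286, 2001.

\bibitem[Vater et al.(2025)]{vater}
N.~Vater, K.~R. Foglia, V.~Colao, and A.~Borz\`i. A low-rank symplectic gradient adjustment method for computing Nash equilibria. arXiv:2510.25716, 2025.

\bibitem[Zhang and Yu(2020)]{zhang}
G.~Zhang and Y.~Yu. Convergence of gradient methods on bilinear zero-sum games. In \emph{ICLR}, 2020. arXiv:1908.05699.

\end{thebibliography}

\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs in Section \ref{sec_simple}}

\subsection{Proof of Theorem \ref{thm_simple}}\label{pf_simple}

From $g_1(u)=-\log2+\frac u2-\frac{u^2}8+O(|u|^3)$, which holds uniformly on $\mathbb R$, we get
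\[
f(w)=-2\log2-\tfrac12\theta^T(\phi-v)-\tfrac14\theta^T(\sigma^2I+vv^T)\theta+O(\|w-w^*\|^3).
\]
For both players, use an orthonormal eigenbasis of $\sigma^2I+vv^T$. The eigenvalues of this matrix are the listed values of $t$. With $h_i=\gamma_i/2$, the matrix $2\Gamma(w^*)A$ then splits into the blocks
\[
\begin{bmatrix}1&h_1\\-h_2&1+h_3t\end{bmatrix}\begin{bmatrix}0&1\\-1&-t\end{bmatrix}.
\]
Such a block has trace $-T$ and determinant $\Delta$, where $T=t+h_1+h_2+h_3t^2$ and $\Delta=1+h_3t+h_1h_2$. Substituting the values of $(h_1,h_2,h_3)$ gives the table. \hfill$\square$

\subsection{Proof of Corollary \ref{cor_simple}}\label{pf_cor_simple}

Put $\rho=T/(2\sqrt\Delta)$, which equals $t/2$ at $\gamma=0$. Each pair is a positive multiple of $-\rho\pm\sqrt{\rho^2-1}$. If $\rho<1$, its imaginary-to-real ratio is $\sqrt{\rho^{-2}-1}$. If $\rho\ge1$, it is real and its ratio of moduli is $(\rho+\sqrt{\rho^2-1})^2$. With primes denoting derivatives in $h$, the sign of $\rho'$ is that of $2T'\Delta-T\Delta'$, which equals
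\[
2\quad\text{(one player)},\qquad 4+t^2+ht^3\quad\text{(ConOpt)},\qquad 4-\gamma t\quad\text{(JARE)}.
\]
The first two are positive, and $\rho$ starts above $1$ for $t=\beta^2$. This proves the first claim.

For JARE, $\rho<1$ exactly when $t^2+2\gamma t<4$. In this range $\gamma t<4$, so for $t=\sigma^2$ the value of $\rho$ rises to $1$ and never falls below it again. For $t=\beta^2>2$, it always exceeds $1$, decreases once $\gamma\ge2$, and tends to $1$. \hfill$\square$

\section{Proofs in Section \ref{sec_general}}

\subsection{Proof of Lemma \ref{lem}}\label{pf_lemma}

Fix $(a,b)\in\mathbb R^m\times\mathbb R^n$ and put $F(u,t)=D_{\theta^*+tb}(G_{\phi^*+ua}(z))$. Since $G_{\phi^*}(z)$ has law $P_r$,
\[
f(\phi^*+ta,\theta^*+tb)=\mathbb E_z\big[g_1(F(0,t))+g_2(F(t,t))\big].
\]
For almost every $z$, Assumption \ref{as1} gives $F(u,0)=0$ for small $u$, so $F=F_u=F_{uu}=0$ at the origin. Differentiate the display at $t=0$. The terms linear in $F_t$ and $F_{tt}$ carry the factor $g_1'(0)+g_2'(0)=0$. Hence the first derivative vanishes, and the second is
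\[
2g_2'(0)\,\mathbb E_z[F_{ut}]+(g_1''(0)+g_2''(0))\,\mathbb E_z[F_t^2]=2a^TPb+b^TQb.
\]
This is the quadratic form of the stated symmetric matrix. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_main}}\label{pf_main}

Put $K=\lambda I+\gamma S$. By Lemma \ref{lem} and \eqref{Gamma},
\[
\lambda I-A_\gamma=\lambda I-\begin{bmatrix}I&-\gamma P\\\gamma P^T&I\end{bmatrix}\begin{bmatrix}0&-P\\P^T&Q\end{bmatrix}
=\begin{bmatrix}\lambda I+\gamma PP^T&P+\gamma PQ\\-P^T&K-Q\end{bmatrix}.
\]
Add $\gamma P$ times the second block row to the first. Then add $\lambda^{-1}P^T$ times the new first row to the second. Since $\lambda(K-Q)+S(I+\gamma K)=K^2+S-\lambda Q=H(\lambda)$, the two results are
\[
\begin{bmatrix}\lambda I&P(I+\gamma K)\\-P^T&K-Q\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\lambda I&P(I+\gamma K)\\0&\lambda^{-1}H(\lambda)\end{bmatrix}.
\]
Neither operation changes the determinant, which is therefore $\lambda^{m-n}\det H(\lambda)$.

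Now substitute $\lambda=\gamma\mu$ and divide by $\gamma^{m+n}$. As $\gamma\to\infty$, coefficient by coefficient,
\[
\det\Big(\mu I-\frac{A_\gamma}\gamma\Big)=\mu^{m-n}\det\Big[(\mu I+S)^2+\frac S{\gamma^2}-\frac{\mu Q}\gamma\Big]
\longrightarrow\mu^{m-n}\det(\mu I+S)^2.
\]
The limit is $\mu^{m+n-2r}\prod_{i=1}^r(\mu+s_i)^2$, and continuity of roots completes the proof. \hfill$\square$

\subsection{Proof of Corollary \ref{cor_quad}}\label{pf_quad}

The matrix $H(\lambda)$ is singular. For $\lambda\ne0$ this is Theorem \ref{thm_main}. For $\lambda=0$, either $r<n$ and $H(0)=S+\gamma^2S^2$ is singular, or $r=n=m$ and the identity extends to $\lambda=0$ by continuity. Choose a unit vector $y\in\mathbb C^n$ with $H(\lambda)y=0$. Then
\begin{equation}\label{scalar}
0=y^*H(\lambda)y=\lambda^2-a_1\lambda+a_2,\qquad a_1=y^*(Q-2\gamma S)y,\quad a_2=y^*(S+\gamma^2S^2)y.
\end{equation}
A Rayleigh quotient of a real symmetric matrix is a convex combination of its eigenvalues, with weights the squared moduli of the coordinates of $y$ in an orthonormal eigenbasis. \hfill$\square$

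\subsection{Proof of Corollary \ref{cor_rate}}\label{pf_rate}

Take $y$ as in Appendix \ref{pf_quad}.

(i) Let $d$ be the minimum of $|\lambda+\gamma s|$ over the eigenvalues $s$ of $S$, so that $|\lambda|\le d+\gamma\|P\|^2$. Since $S$ is symmetric,
\[
d^2\le\|(\lambda I+\gamma S)^2y\|=\|\lambda Qy-Sy\|\le d\|Q\|+\|P\|^2(1+\gamma\|Q\|).
\]
The claim follows because $d^2\le bd+c$ with $b,c\ge0$ implies $d\le b+\sqrt c$.

(ii) Let $\Pi$ be the orthogonal projection onto the range of $S$, and put $L=(\|S\|+\gamma^2\|S\|^2)^{1/2}$. A nonreal root of \eqref{scalar} satisfies $0<|\lambda|=\sqrt{a_2}\le L\|\Pi y\|$. Applying $\Pi$ to $H(\lambda)y=0$ gives
\[
\big\|\big((\lambda I+\gamma S)^2+S\big)\Pi y\big\|=\|\lambda\Pi Qy\|\le L\|Q\|\,\|\Pi y\|.
\]
As $\Pi y\ne0$, some positive eigenvalue $s_i$ has $|(\lambda+\gamma s_i)^2+s_i|\le L\|Q\|=O(\gamma)$. Thus $\lambda=-\gamma s_i+O(\sqrt\gamma)$, with a constant depending only on $P$ and $Q$, and the claim follows. \hfill$\square$

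\end{document}
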